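# The Price of Staging Supervised and Reinforcement Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Unified fine-tuning (UFT) starts reinforcement learning rollouts from prefixes of annotated solutions. It is known to be exponentially faster than reinforcement fine-tuning alone. Its real competitor, however, is a pipeline that runs supervised and reinforcement stages in turn. We prove an exponential separation from all such pipelines with bounded checkpoints, whatever algorithms their stages use, and we determine their worst-case cost.

Consider responses of length $H$ over $B$ tokens, and a class of $2^d$ policies containing one whose steps never hurt. Suppose a pipeline has $k$ supervised stages, each writing a checkpoint of $M\ge H\log B$ bits. Up to polynomial factors, the optimal number of verifier calls for error $\epsilon$ is
$$
\exp\Theta\Big(\min\Big\{d,\ H\log B,\ \frac{dH\log B}{kM}\,\epsilon^{-1/k}\Big\}\Big).
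$$
This is tight when either $k$ or $\epsilon$ is fixed, and the exponent is always tight up to a factor $O(\log^3(1/\epsilon))$. In particular, checkpoints of the size of the model cost $B^{\Theta(H/k)}$ calls, and one extra stage can reduce the cost from exponential to polynomial. UFT learns the hard tasks with polynomially many calls, although their annotations are statistically independent of the target policy.

> 学而时习之，不亦说乎？
> "To learn, and in due time to practice what one has learned: is this not a pleasure?"
> (Confucius)

## 1 Introduction

A language model can learn to reason from annotated solutions, by supervised fine-tuning (SFT), or from a verifier, by reinforcement fine-tuning (RFT). The two can be combined in two ways.

- **Staged fine-tuning.** An SFT stage reads the solutions and produces a checkpoint. An RFT stage continues from it with the verifier. The cycle may be repeated (Guo et al., 2025).
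- **Unified fine-tuning.** The solutions remain available during exploration. Each rollout begins from a prefix of a solution, called a hint (Xi et al., 2024; Liu et al., 2025).

Liu et al. (2025) introduced UFT and proved that it needs polynomially many rollouts on a search tree where RFT needs $\Omega(B^H)$. In their model the annotation is the optimal path of a single tree, so SFT succeeds with no rollouts at all. Their theorem shows the value of annotations. It leaves open whether there is any value in unifying the two kinds of training.

Later work has not settled this. The guarantee of Setlur et al. (2026) assumes that a policy in the class reproduces the annotations. The closest result is due to Zhang et al. (2025), who show that SFT followed by GRPO fails for a particular random-walk student. That argument does not exclude a better SFT loss, better exploration, or more stages. There is also evidence in favor of staging. Limozin et al. (2026) find that it outperforms several mixed-policy methods. Yueksel (2026) proves that, for a single problem with an exact verifier and fixed query budgets, all supervision can be moved before all verification. Appendix A discusses further related work.

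We allow each stage to run an arbitrary algorithm. The only restriction is the one that defines staging: the annotations reach the reinforcement stages through checkpoints. Some limit on checkpoints is necessary, since a checkpoint that stores the training set lets the next stage run UFT. We show that, in the worst case, a single SFT stage can do little better than this, and we find how much further stages help.

### 1.1 Contribution

1. **A lower bound for every pipeline.** Theorem 4.1 bounds the number of verifier calls in terms of the number of stages, the checkpoint size and the accuracy. It also covers checkpoints of unlimited length that memorize a bounded amount of information.
2. **A matching pipeline.** Theorem 4.2 attains the trade-off for every finite policy class with a dominant policy. The two theorems give a $B^{\Theta(H/k)}$ law and a strict hierarchy in the number of stages.
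3. **UFT learns the hard tasks.** Theorem 3.1 shows that UFT, with parameters shared across problems, generalizes to new problems from arbitrary correct annotations. This completes the separation.

## 2 Preliminaries

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\log$ has base 2. The parameters $H,d,k,M\ge1$ and $B\ge2$ are integers, and $0<\epsilon\le1/4$. The symbol $\mathrm{poly}$ denotes a polynomial in $d,H,B,1/\epsilon$.

**Search Trees.** Problems come from a known distribution $\rho$ on a finite set $\mathcal X$. Each problem $x$ is the root of a tree of height $H$ and branching factor $B$, with states $s=(x,y_1,\dots,y_h)$. A *task* consists of a verifier $\mathcal R:\mathcal X\times[B]^H\to\{0,1\}$ and annotations $\bar y:\mathcal X\to[B]^H$ with $\mathcal R(x,\bar y(x))=1$. A *call* evaluates $\mathcal R$ at one leaf.

Let $V^\pi(s)$ be the probability that policy $\pi$ reaches an accepted leaf from $s$. Let $Q^\pi(s,a)$ be the value of $V^\pi$ at the $a$-th child of $s$. The accuracy $J(\pi)=\mathbb E_{x\sim\rho}V^\pi(x)$ is measured without hints.

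A *family* is a set of tasks that share $\mathcal X$, $\rho$ and a policy class $\Pi$. An algorithm *learns* the family if, on each of its tasks, it outputs a policy with $J\ge1-\epsilon$ with probability at least $2/3$.

**Definition 2.1 (Dominant Policy).** A deterministic policy $\pi^*$ is *dominant* for $\Pi$ if
$$
Q^\pi(s,\pi^*(s))\ge Q^\pi(s,a)\qquad\text{for all }\pi\in\Pi,\text{ all non-leaf }s,\text{ and all }a\in[B].
$$
A *$d$-bit family* is one in which $\Pi$ consists of at most $2^d$ deterministic policies, and every task has a dominant $\pi^*\in\Pi$.

In words, taking the step of $\pi^*$ never hurts, whichever policy in the class continues. For example, this holds for any class if each problem has a unique correct response and $\pi^*$ produces it. It also allows exponentially many correct responses. We do not assume that any policy in $\Pi$ can imitate the annotations.

**Definition 2.2 (Pipeline).** A *$(k,M)$-pipeline* runs stages $R_0,S_1,R_1,\dots,S_k,R_k$. Every stage sees the *history*, which consists of a random seed, all earlier checkpoints, and all earlier calls with their verdicts.

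- The supervised stage $S_i$ also sees the annotations of all problems. It makes no calls and writes a checkpoint $Z_i\in\{0,1\}^M$.
- The reinforcement stage $R_i$ makes adaptive calls at arbitrary leaves. It does not see the annotations.

The output is any policy determined by the final history. The *cost* is the largest total number of calls, over all checkpoints and verdicts the stages might receive.

Computation is unlimited and the history is stored for free. SFT, RFT and SFT followed by RFT are special cases with $k=1$. We write $T^*(k,M)$ for the least $T$ such that every $d$-bit family is learned by some $(k,M)$-pipeline of cost at most $T$.

## 3 Unified Fine-Tuning with Arbitrary Annotations

This section describes the tasks used in the separation and shows that UFT learns them.

### 3.1 Shared Skills

In a *skill model*, a known map $f$ assigns one of $N$ skills to each non-leaf state. The softmax policies are
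$$
\pi_\theta(a\mid s)\propto\exp\theta(f(s),a),\qquad\theta\in\mathbb R^{N\times B}.
$$
The deterministic policies are the tables $[N]\to[B]$, each described by $N\log B$ bits. The model of Liu et al. (2025) has one problem and one skill per state.

A task is *stepwise* if $f(s)$ depends only on the problem and the height of $s$, and
$$
\mathcal R(x,y)=\prod_{h=1}^H\mathbf 1[y_h\in A_h(x)]
$$
for some sets $A_h(x)$ of valid steps. At height $h$, the value $Q^\pi(s,a)$ then equals $\mathbf 1[a\in A_{h+1}(x)]$ times a factor that does not depend on $a$. Hence a table that solves every problem is dominant for all tables and all softmax policies.

### 3.2 Algorithm Outline

Set $\zeta=\epsilon/(12H^2)$ and $\eta=\epsilon/(12H^3)$, and take any $0\le\beta\le\zeta/(2\log B)$.

**Algorithm 1.** Start from $\theta=0$. Repeat the following $n=\lceil72NH^4\ln B/\epsilon^2\rceil$ times, with $\pi=\pi_\theta$.

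1. Draw $x\sim\rho$ and a uniform hint length $l\in\{0,\dots,H\}$. Follow $\bar y(x)$ for $l$ steps and then follow $\pi$, obtaining states $s_0,\dots,s_H$.
2. For $h<l$, set $v_h=\beta\nabla\ln\pi(\bar y_{h+1}(x)\mid s_h)$.
3. For $l\le h<H$, roll out $\pi$ once from each child of $s_h$, obtaining verdicts $\tilde Q_h\in\{0,1\}^B$. Set
$$
v_h=\tilde Q_h-\langle\pi(\cdot\mid s_h),\tilde Q_h\rangle\mathbf 1-\beta\nabla\sum_a\pi(a\mid s_h)\ln\big(B\pi(a\mid s_h)\big).
$$
4. For each $h<H$, round the entries of $v_h$ to the nearest multiple of $\zeta$, and add $\eta v_h$ to row $f(s_h)$ of $\theta$.

Return the policy used in a uniformly random iteration. All gradients are taken with respect to row $f(s_h)$.

This follows the theoretical algorithm of Liu et al. (2025), with a uniform reference policy. We share the logits across problems, differentiate the two regularizers with respect to the logits, and round the updates.

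**Theorem 3.1 (UFT).** Suppose some table is dominant for the softmax policies. For any correct annotations, Algorithm 1 makes $O(NBH^5\log B/\epsilon^2)$ calls and returns $\hat\pi$ with $\mathbb EJ(\hat\pi)\ge1-\epsilon$. Each of its $NB$ parameters occupies $O(\log(NBH/\epsilon))$ bits.

The proof is in Appendix B. By Markov's inequality, running the algorithm with $\epsilon/3$ learns the family. The bound does not depend on the number of problems.

## 4 The Price of Staging

We first give the lower bound for pipelines and then the matching upper bound. Define
$$
\Phi=\min\Big\{d,\ H\log B,\ \frac{dH\log B}{kM}\,\epsilon^{-1/k}\Big\},\qquad\kappa=\min\{k^3,\epsilon^{-1/k}\}.
$$
The factor $\kappa$ is bounded when $k$ or $\epsilon$ is fixed. It never exceeds $\log^3(1/\epsilon)$, because $\epsilon^{-1/k}\le2$ once $k\ge\log(1/\epsilon)$.

**Theorem 4.1 (Lower Bound).** With $c=2^{-17}$,
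$$
T^*(k,M)\ \ge\ B^{-1/2}\,2^{c\Phi/\kappa}-16d/\epsilon .
$$
Whenever the right side is positive, the bound holds on a family of stepwise tasks with $N\log B\le d$ to which Theorem 3.1 applies.

The proof is in Appendix C. In the hard tasks the annotations are uniformly random strings. They say nothing about $\pi^*$, but they let a learner test one step at a time. The difficult problems form a hidden nested sequence of subsets, and a reinforcement stage must locate each subset before a supervised stage can concentrate on it.

The main obstacle is that a checkpoint need not consist of whole solutions. It could hold the sum of many solutions modulo $B$. The next stage could then recover most summands from the verifier and decode the one it turns out to need. The construction and the proof handle all such encodings.

**Theorem 4.2 (Upper Bound).** If $M\ge H\log B$, then $T^*(k,M)\le\mathrm{poly}\cdot2^{160\Phi}$.

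The proof is in Appendix D, and it explains the formula. With a budget of $T$ calls, each annotation that is really needed reveals about $\log T$ bits of the policy. So about $d/\log T$ annotations must be passed on, at $H\log B$ bits each. The factor $\epsilon^{-1/k}$ is the price of finding them in $k$ rounds.

**Corollary 4.3 (Model-Sized Checkpoints).** Let $\epsilon=1/4$ and $M=d\ge H\log B$. Up to polynomial factors,
$$
T^*(k,d)+1=B^{\Theta(H/k)}.
$$
For $B=2$ and $d=H$, the cost is polynomial if and only if $k=\Omega(H/\log H)$.

*Proof.* Here $\kappa\le4$ and $H\log B/k\le\Phi\le4H\log B/k$. ∎

So the number of stages interpolates between the exponential cost of RFT and the polynomial cost of UFT. The next corollary shows that no fixed polynomial checkpoint size removes the gap.

**Corollary 4.4 (Stage Hierarchy).** Fix $k\ge1$ and an integer $a\ge2k+2$. Let $B=2$, $d=H$ and $\epsilon=H^{-ak}$. For all large $H$ there is a family with the following properties.

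1. Every $(k,H^{a+1})$-pipeline needs $2^{\Omega(H)}$ calls to learn it.
2. Some $(k+1,H^a)$-pipeline learns it with $H^{O(1)}$ calls.
3. Algorithm 1 learns it with $H^{O(1)}$ calls and $O(H\log H)$ bits of parameters.

*Proof.* In the first case $\Phi=H/k$. In the second, $\Phi\le H^{2-a/(k+1)}\le1$. The third is Theorem 3.1. ∎

If we only ask for polynomial cost, the upper bound extends beyond dominance. Call a family *fittable* if a deterministic algorithm, given any $n$ problems and any accepted response to each, finds a policy in $\Pi$ that solves them all using $\mathrm{poly}(n,d,H,B)$ calls. Every $d$-bit family is fittable. So is every family with a layerwise product class that satisfies policy completeness (Appendix E).

**Proposition 4.5.** Fix $k$. Every fittable family with at most $2^d$ deterministic policies is learned at polynomial cost by a $(k,M)$-pipeline with $M=O(dH\log B\cdot\epsilon^{-1/k})$.

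By Theorem 4.1, this checkpoint size is optimal up to a factor $O(\log(dHB/\epsilon))$, provided $d$ and $H\log B$ grow faster than that logarithm. For $k=1$ it is the size of an entire training set of $d/\epsilon$ solutions.

**Remark 4.6 (Memorization).** Theorem 4.1 also holds for randomized checkpoints of any length, if each stage satisfies $I(Z_i;\bar y\mid\text{history before }S_i)\le M$ under the random task of Appendix C. A large checkpoint therefore helps only by memorizing the annotations, even though they are independent of $\pi^*$.

## 5 Conclusion and Limitations

Unifying supervised and reinforcement fine-tuning can save an exponential number of verifier calls over every staged pipeline with bounded checkpoints. A pipeline can close the gap by memorizing solutions or by alternating more often, and Theorems 4.1 and 4.2 give the exchange rate between the two.

The results are worst-case statements about a black-box verifier. They predict no gap when a checkpoint retains its whole training set in usable form. The full upper bound assumes dominance, uses the free history, and is not computationally efficient for general classes. The factor $\kappa$ remains open when $k$ and $1/\epsilon$ both grow. Finally, the advantage of UFT here comes from its hints. We show only that a small log-likelihood term does no harm.

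## References

- Akshima, D. Cash, A. Drucker, H. Wee. Time-space tradeoffs and short collisions in Merkle–Damgård hash functions. CRYPTO, 2020.
- J. A. Bagnell, S. Kakade, A. Ng, J. Schneider. Policy search by dynamic programming. NeurIPS, 2003.
- G. Brown, M. Bun, V. Feldman, A. Smith, K. Talwar. When is memorization of irrelevant training data necessary for high-accuracy learning? STOC, 2021.
- X. Chen, C. Papadimitriou, B. Peng. Memory bounds for continual learning. FOCS, 2022.
- K.-M. Chung, S. Guo, Q. Liu, L. Qian. Tight quantum time-space tradeoffs for function inversion. FOCS, 2020.
- K. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. JACM, 1995.
- D. Guo et al. DeepSeek-R1: Incentivizing reasoning capability in LLMs via reinforcement learning. arXiv:2501.12948, 2025.
- N. Joshi, G. Li, S. Bhandari, S. Kasiviswanathan, C. Ma, N. Srebro. Learning to answer from correct demonstrations. arXiv:2510.15464, 2025.
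- S. Kakade, J. Langford. Approximately optimal approximate reinforcement learning. ICML, 2002.
- D. Kane, R. Livni, S. Moran, A. Yehudayoff. On communication complexity of classification problems. COLT, 2019.
- G. Li. The sample complexity of policy learning with μ-resets. arXiv:2608.07772, 2026.
- A. Limozin, E. Durech, T. Hoefler, I. Schlag, V. Pyatkin. SFT-then-RL outperforms mixed-policy methods for LLM reasoning. arXiv:2604.23747, 2026.
- N. Littlestone. Learning quickly when irrelevant attributes abound. Machine Learning, 1988.
- M. Liu, G. Farina, A. Ozdaglar. UFT: Unifying supervised and reinforcement fine-tuning. NeurIPS, 2025. arXiv:2505.16984.
- N. Rajaraman, A. Huang, M. Dudík, R. Schapire, D. Foster, A. Krishnamurthy. Learning to reason with curriculum I: Provable benefits of autocurriculum. arXiv:2603.18325, 2026.
- R. Raz. Fast learning requires good memory. FOCS, 2016.
- S. Ross, J. A. Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.
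- A. Setlur, Z. Wang, A. Cohen, P. Rashidinejad, S. M. Xie. Reuse your FLOPs: Scaling RL on hard problems by conditioning on very off-policy prefixes. arXiv:2601.18795, 2026.
- Z. Xi et al. Training large language models for reasoning through reverse curriculum reinforcement learning. ICML, 2024.
- H. Yueksel. Verification with transfer: Exact information frontiers and their price in calls. arXiv:2610.12211, 2026.
- X. Zhang, Z. Huang, Y. Li, C. Ni, J. Chen, S. Oymak. BREAD: Branched rollouts from expert anchors bridge SFT & RL for reasoning. arXiv:2506.17211, 2025.

## A Related Work

**Hints and Resets.** Hints are a case of the reset distributions of Kakade and Langford (2002) and Bagnell et al. (2003). Li (2026) shows that resets with realizability alone can require exponentially many samples, which motivates a condition such as dominance. Theorem 3.1 combines the analysis of Liu et al. (2025) with the no-regret policy iteration argument of Ross and Bagnell (2014). We claim no new technique for it.

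**Learning from Demonstrations.** Joshi et al. (2025) show that arbitrary correct demonstrations suffice without any calls when the verifier lies in a small class. In our setting only the policy class is small. For a teacher inside the class, Rajaraman et al. (2026) use a verifier to reduce the number of demonstrations from about $d/\epsilon$ to about $d$. Our bounds treat arbitrary teachers, every number of rounds and arbitrary encodings. The pipeline of Theorem 4.2 resamples unsolved instances, as in Clarkson (1995). It also uses a list form of halving (Littlestone, 1988), in the spirit of the pass@$k$ learner of Joshi et al. (2025).

**Memory and Communication.** Raz (2016) proved that limited memory can force exponentially many samples. Brown et al. (2021) proved that accurate learning can require memorizing irrelevant data. Trade-offs involving the number of rounds are known in distributed learning (Kane et al., 2019) and continual learning (Chen et al., 2022). Those models have no verifier. Our change of measure is standard, and Yueksel (2026) uses it for verifier calls. Running one stage on many disjoint instances is related to multi-instance arguments against advice in cryptography (Chung et al., 2020; Akshima et al., 2020).

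## B Proof of Theorem 3.1

Let $a^*:[N]\to[B]$ be the dominant table, and define
$$
\Psi(\theta)=-\sum_{i=1}^N\ln\pi_\theta(a^*(i)\mid i).
$$
Then $\Psi\ge0$ and $\Psi(0)=N\ln B$. Fix an iteration, and write $\pi_h=\pi(\cdot\mid s_h)$ and $a_h^*=a^*(f(s_h))$.

**One update.** The gradient in step 2 has entries in $[-1,1]$. The gradient in step 3 has entries $\pi_h(a)\big(\ln\pi_h(a)-\sum_b\pi_h(b)\ln\pi_h(b)\big)\in[-1/e,\ln B]$. Both are bounded by $\log B$ in absolute value. After rounding, therefore,
$$
v_h=\mathbf 1[h\ge l]\big(\tilde Q_h-\langle\pi_h,\tilde Q_h\rangle\mathbf 1\big)+u_h,\qquad\|u_h\|_\infty\le\zeta .
$$
Row $i$ changes by $\eta g_i$, where $g_i=\sum_{h:f(s_h)=i}v_h$ and $\sum_i\|g_i\|_\infty\le2H$. Hoeffding's lemma gives
$$
\ln\sum_a\pi(a\mid i)e^{\eta g_i(a)}\le\eta\langle\pi(\cdot\mid i),g_i\rangle+\tfrac12\eta^2\|g_i\|_\infty^2 .
$$
Summing over rows, the change in $\Psi$ is at most
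$$
-\eta\sum_{h=l}^{H-1}\big(\tilde Q_h(a_h^*)-\langle\pi_h,\tilde Q_h\rangle\big)+2\eta\zeta H+2\eta^2H^2. \tag{1}
$$

**Progress along the annotation.** Given the path, the $h$-th summand in (1) has mean $Q^\pi(s_h,a_h^*)-V^\pi(s_h)$. This is nonnegative by dominance, so we may keep only the term $h=l$. Let $\bar s_h$ be the prefix of $\bar y(x)$ of length $h$. For $l<H$, dominance bounds that term below by $V^\pi(\bar s_{l+1})-V^\pi(\bar s_l)$. These differences telescope to $1-V^\pi(x)$. Averaging over $l$ and $x$, the sum in (1) has expectation at least $(1-J(\pi))/(H+1)$.

Summing over the $n$ iterations and using $H+1\le2H$, we obtain
$$
\mathbb E[1-J(\hat\pi)]\le2H\Big(\frac{N\ln B}{\eta n}+2\zeta H+2\eta H^2\Big)\le\epsilon .
$$
Each iteration makes at most $BH$ calls. Each parameter is a multiple of $\eta\zeta$ of magnitude at most $2\eta Hn$, which gives the bit count. ∎

## C Proof of Theorem 4.1

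We define a random task and reduce learning it to opening many locks. We then bound the number of locks a pipeline can open, and finally choose the parameters.

### C.1 The Hard Family

Take integers $D,q,W\ge1$ and $K\ge0$, and a positive multiple $L$ of 8 with $(K+1)L\le H$. Put
$$
r=\Big\lfloor\frac H{(K+1)L}\Big\rfloor,\qquad w=Lr\ge\frac H{2(K+1)}.
$$

**Problems.** The distribution $\rho$ is uniform on triples $x=(b,u,v)\in[D]\times\mathbb Z_q^K\times[W]$. We call $b$ the *block* of $x$. The number $W$ is arbitrary and only serves to make the problem set large.

**Skills.** The first $(K+1)w$ positions of a response form *parts* $0,\dots,K$. Each part consists of $L$ *groups* of $r$ positions. The skill of a position is the triple (block, part, group). Any remaining positions use the block's first skill and are never checked. Thus $N=D(K+1)L$.

**Hidden data.** Draw the following uniformly and independently:

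- a key $\sigma_{b,j}\in[B]^L$ for each block $b$ and part $j$;
- a pointer $p_b\in\mathbb Z_q^K$ for each block $b$;
- an annotation $\bar y(x)\in[B]^H$ for each problem $x$.

The *level* $\ell(x)\in\{0,\dots,K\}$ is the length of the longest common prefix of $u$ and $p_b$.

**Verifier.** A string $y\in[B]^w$ *passes* against a key $\sigma$ and a string $\omega\in[B]^w$ if each of its tokens equals either the token of $\omega$ at that position or the digit of $\sigma$ for that group. The verifier accepts a response to $x$ if, for every $j\le\ell(x)$, its part $j$ passes against $\sigma_{b,j}$ and part $j$ of $\bar y(x)$.

Every such task is stepwise and accepts its annotations. The table of keys solves every problem, so it is dominant.

**Proposition C.1.** Suppose that either $(K,q)=(0,1)$, or $K=k$ and $q^k\le1/(4\epsilon)$. Suppose that a $(k,M)$-pipeline of cost $T$ learns this family, and that
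$$
B^{L/16}\ge\max\{16(K+1),\ T+Dq^K\}.
$$
Then
$$
D\le\frac{64(K+1)^2kM}{qH\log B}. \tag{2}
$$

Sections C.2 to C.5 prove the proposition. Throughout, put
$$
\delta=B^{-L/16},\qquad\lambda=\tfrac w8\log B\ge1 .
$$

### C.2 Locks

A *lock* consists of a uniform key and a finite collection of uniform strings in $[B]^w$, all independent. A *trial* names a lock, the index of one of its strings $\omega$, and some $y\in[B]^w$. It reveals whether $y$ passes against the key and $\omega$.

The trial is a *copy* if $y$ equals $\omega$ on at least $7L/8$ whole groups. Otherwise it is a *guess*. A lock is *opened* by its first passing trial.

**Lemma C.2.** Suppose a randomized procedure makes at most $1/\delta$ adaptive trials on independent locks.

1. If it sees only the outcomes of its trials, the number $X$ of locks opened by a copy satisfies $\mathbb E\,2^{\lambda X}\le2^{3\delta}$.
2. Even if it also sees all the strings, each lock is opened by a guess with probability at most $\delta$.

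The proof is in Section C.7.

### C.3 Change of Measure

Append a test to the last stage $R_k$. For each pair $(b,u)$, choose $v$ uniformly, sample a response to $(b,u,v)$ from the output policy, and call the verifier. The randomness of the test is added to the seed, and the original stages ignore it. The total number of calls is at most $T+Dq^K\le1/\delta$.

Problems of level $K$ have mass $q^{-K}\ge4\epsilon$. A policy with $J\ge1-\epsilon$ therefore has accuracy at least $3/4$ on them. Each block has exactly one test of level $K$, so
$$
\mathbb E[\text{number of blocks whose level-}K\text{ test is accepted}]\ge\tfrac23\cdot\tfrac34D=\tfrac D2. \tag{3}
$$

Let $P$ be the joint law of the task and the history. Let $\tilde P$ be the same law for the *blind* pipeline, in which each checkpoint is replaced by $M$ uniform bits. Then $\mathrm{KL}(P\|\tilde P)\le kM$ bits. The Donsker–Varadhan inequality gives, for every bounded function $G$,
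$$
\mathbb E_P\,G\le kM+\log\mathbb E_{\tilde P}\,2^{G}. \tag{4}
$$

This is the only use of the checkpoint size. For Remark 4.6, draw each blind checkpoint from its conditional law under $P$ given the preceding history. The chain rule then gives
$$
\mathrm{KL}(P\|\tilde P)=\sum_iI(Z_i;\bar y\mid\text{history before }S_i)\le kM,
$$
and the rest of the proof is unchanged.

### C.4 The Case $K=0$

Each block is a lock and each call is a trial. The blind pipeline sees only the outcomes of trials. So Lemma C.2(1) and (4), with $G=\lambda X$, give $\lambda\,\mathbb E_PX\le kM+3\delta$.

The real pipeline also sees the strings. By Lemma C.2(2), it opens at most $D\delta$ locks by a guess in expectation. A block whose test is accepted has been opened, so (3) gives
$$
\frac D2\le\frac{kM}\lambda+3\delta+D\delta. \tag{5}
$$

### C.5 The Case $K=k$

*Layer $i$* of a block $b$ consists of the key $\sigma_{b,i}$, part $i$ of all annotations in the block, and, if $i\ge1$, the pointer digit $p_{b,i}$.

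A call on $x$ in stage $R_i$ is a *breakthrough* if $\ell(x)\ge i$ and part $i$ of the response passes. A block *falls* at its first breakthrough. It falls by a copy or by a guess according to the type of that part. An accepted test of level $k$ is a breakthrough in $R_k$. By (3), at least $D/2$ blocks fall in expectation.

Fix $i\ge1$. Let $\tau$ be the history up to and including $Z_i$, and let $F$ be the set of blocks that fell before $R_i$. Let $\mathcal G$ consist of $\tau$, all task data outside layer $i$, and layer $i$ of the blocks in $F$. For the blocks outside $F$, write $\mathbf p,\boldsymbol\sigma,\boldsymbol\omega$ for the pointer digits, keys and annotation parts in layer $i$.

**Lemma C.3.** Condition on $\mathcal G$. Under $P$, the pair $(\mathbf p,\boldsymbol\sigma)$ is uniform and independent of $\boldsymbol\omega$. Under $\tilde P$, the triple $(\mathbf p,\boldsymbol\sigma,\boldsymbol\omega)$ is uniform.

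The proof is in Section C.7.

**The stage as a lock game.** Given $\mathcal G$ and $\mathbf p$, regard each block $b\notin F$ as a lock. Its key is $\sigma_{b,i}$. Its strings are the $i$-th parts of the annotations of its problems of level at least $i$. The verdict of a call on such a problem is determined by one trial and the conditioned data. Every other verdict is determined by the conditioned data alone. The block falls in $R_i$ exactly when its lock is opened.

By Lemmas C.3 and C.2(2), at most $D\delta$ blocks fall by a guess in $R_i$ in expectation.

**Shifting the pointers.** Given $\mathcal G$, the number of blocks that fall by a copy in $R_i$ is a function $X_i(\mathbf p,\boldsymbol\sigma,\boldsymbol\omega)$. Let $g(\boldsymbol\omega)$ be its average over uniform $(\mathbf p,\boldsymbol\sigma)$, with the dependence on $\mathcal G$ suppressed. Lemma C.3 gives $\mathbb E_PX_i=\mathbb E_P\,g$.

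Take independent uniform $\mathbf p$ and $\boldsymbol\omega$, and an independent uniform key vector $\boldsymbol\sigma^t$ for each $t\in\mathbb Z_q$. Let $\mathbf p+t$ be the result of adding $t$ to every digit of $\mathbf p$. Then
$$
q\,g(\boldsymbol\omega)=\mathbb E\Big[\sum_{t\in\mathbb Z_q}X_i(\mathbf p+t,\boldsymbol\sigma^t,\boldsymbol\omega)\ \Big|\ \boldsymbol\omega\Big].
$$
The $t$-th term reads $\boldsymbol\omega$ only at problems $(b,u,v)$ with $u_i=p_{b,i}+t$. These sets of problems are disjoint for different $t$. Given $\mathbf p$, the $q$ terms are therefore independent, and Lemma C.2(1) applies to each of them. By Lemma C.3 and Jensen's inequality,
$$
\mathbb E_{\tilde P}\big[2^{\lambda qg}\mid\mathcal G\big]\le\mathbb E\prod_{t\in\mathbb Z_q}2^{\lambda X_i(\mathbf p+t,\boldsymbol\sigma^t,\boldsymbol\omega)}\le2^{3\delta q}.
$$
Applying (4) with $G=\lambda qg$ yields
$$
\mathbb E_PX_i\le\frac{kM}{q\lambda}+3\delta .
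$$

**Summing over stages.** Stage $R_0$ receives no checkpoint. Given the data outside layer 0, Lemma C.2 applies to it directly. By Jensen's inequality, at most $3\delta+D\delta$ blocks fall in it in expectation. Adding all stages gives
$$
\frac D2\le(K+1)\Big(\frac{kM}{q\lambda}+3\delta+D\delta\Big). \tag{6}
$$
By (5), this also holds when $(K,q)=(0,1)$.

Since $\delta\le1/(16(K+1))$, the last two terms contribute at most $D/4$. Hence $D\le4(K+1)kM/(q\lambda)$. Substituting $\lambda\ge H\log B/(16(K+1))$ proves Proposition C.1. ∎

### C.6 Choice of Parameters

If $\kappa=\epsilon^{-1/k}$, take $(K,q)=(0,1)$. Otherwise take $K=k$ and $q=\lfloor(4\epsilon)^{-1/k}\rfloor\ge\epsilon^{-1/k}/8$.

Let $A$ be the right side of (2), and set $D=\lfloor A\rfloor+1\le2\max\{1,A\}$. Define
$$
L_0=\min\Big\{\frac H{K+1},\ \frac d{D(K+1)\log B}\Big\}.
$$
Then
$$
L_0\log B\ge\frac1{128(K+1)^3}\min\Big\{d,\ H\log B,\ \frac{dqH\log B}{kM}\Big\}\ge\frac{\Phi}{2^{13}\kappa}.
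$$
For the last step, the minimum is at least $\epsilon^{1/k}\Phi$ in the first case. In the second case it is at least $\Phi/8$, and $(k+1)^3\le8k^3$. It follows that
$$
B^{(L_0-8)/16}\ge B^{-1/2}2^{c\Phi/\kappa}.
$$

If $L_0<8$, the bound in Theorem 4.1 is negative and there is nothing to prove. Otherwise, let $L$ be the largest multiple of 8 not exceeding $L_0$. Then $(K+1)L\le H$ and $N\log B\le d$, so we have a $d$-bit family.

Our choice of $D$ violates (2). By Proposition C.1, any pipeline of cost $T$ that learns the family satisfies
$$
B^{(L_0-8)/16}\le B^{L/16}<\max\{16(K+1),\ T+Dq^K\}\le T+16d/\epsilon .
$$
The last inequality uses $D\le d$, $K+1\le d$ and $q^K\le1/(4\epsilon)$. This proves Theorem 4.1. ∎

### C.7 Omitted Proofs

**Proof of Lemma C.2.** For fixed $y$ and uniform $\omega$,
$$
\Pr(y\text{ is a copy})\le\binom L{L/8}B^{-7w/8}\le2^{5L/8}B^{-7w/8}\le B^{-w/4}=:\alpha .
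$$
Now fix $y$ and $\omega$ so that $y$ is a guess. More than $L/8$ groups contain a position where $y$ and $\omega$ differ. In each such group, passing forces the value of the key digit. So $y$ passes against a uniform key with probability at most $B^{-L/8}=\delta^2$.

Fix the randomness of the procedure, and let $n=\lfloor1/\delta\rfloor$.

*Part 2.* Fix everything except the key of one lock. Run the procedure while answering "fail" to every trial on that lock. This produces a list of at most $n$ trials that does not depend on the key. The true run agrees with this run until the lock is opened. So the lock is opened by a guess only if some guess in the list passes. This has probability at most $n\delta^2\le\delta$.

*Part 1.* For disjoint $I,I'\subseteq[n]$, let $E_{I,I'}$ be the event that openings by copies occur exactly at the times in $I$, and openings by guesses exactly at the times in $I'$.

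Consider the following simulated run. At each time in $I\cup I'$, once the trial is chosen, expose all data of the lock being tried. Answer trials on exposed locks truthfully, and answer all other trials with "fail". On $E_{I,I'}$, induction on time shows that this run equals the true run. Each time in $I\cup I'$ then opens a previously unexposed lock in the prescribed way.

In the simulated run, unexposed locks are independent of the past. Hence $\Pr(E_{I,I'})\le\alpha^{|I|}\delta^{2|I'|}$. Since $2^\lambda\alpha=B^{-w/8}\le\delta^2$,
$$
\mathbb E\,2^{\lambda X}\le\sum_{I,I'}(2^\lambda\alpha)^{|I|}\delta^{2|I'|}\le(1+2\delta^2)^n\le e^{2\delta}\le2^{3\delta}.\qquad∎
$$

**Proof of Lemma C.3.** Fix the seed and all task data outside layer $i$. Consider a call in a stage $R_j$ with $j<i$. Whether it is a breakthrough depends only on layers $0,\dots,j$. So $F$ is a function of $\tau$.

If the call is not a breakthrough, there are two cases. Either $\ell(x)<j$, and its verdict depends only on layers $0,\dots,j$. Or $\ell(x)\ge j$ and part $j$ fails, so its verdict is 0. Thus no verdict in $\tau$ on a block outside $F$ involves layer $i$.

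The probability of $\tau$ given layer $i$ is the product of the checkpoint probabilities and the indicators that the recorded verdicts are correct. We have shown that the indicators do not involve $(\mathbf p,\boldsymbol\sigma,\boldsymbol\omega)$. Under $P$, the checkpoint probabilities depend only on $\tau$ and the annotations. Under $\tilde P$, they depend only on $\tau$. Both claims follow from Bayes' rule and the product prior. ∎

## D Proof of Theorem 4.2

We first show that hints refute failing policies. We then describe the pipeline and bound the number of training problems it leaves unsolved.

### D.1 Refutation by Hints

**Lemma D.1.** Suppose $\mathcal R(x,y)=1$ and $\pi\in\Pi$ fails on $x$. With at most $H$ calls, one can find a prefix $s$ of $(x,y)$ such that $\pi(s)\ne\pi^*(s)$.

*Proof.* Let $s_h$ be the prefix of length $h$. We have $V^\pi(s_0)=0$ and $V^\pi(s_H)=1$. Evaluate the intermediate values and find $h$ with $V^\pi(s_h)=0$ and $V^\pi(s_{h+1})=1$. By dominance,
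$$
Q^\pi(s_h,\pi^*(s_h))\ge Q^\pi(s_h,y_{h+1})=1>Q^\pi(s_h,\pi(s_h)).\qquad∎
$$

Taking $\pi=\pi^*$ shows that $\pi^*$ solves every problem.

We maintain a set $\mathcal V\subseteq\Pi$, initially $\Pi$. To *refute* a failing $\pi\in\mathcal V$, find $s$ as in the lemma and delete all policies that play $\pi(s)$ at $s$. This never deletes $\pi^*$. Each refutation excludes a new pair of a prefix and an action, so one response supports at most $HB$ refutations.

Given accepted responses to $n$ problems, we can therefore *fit* them. Repeatedly pick $\pi\in\mathcal V$, test it on all $n$ problems, and refute it if it fails on one. This ends with a policy that solves them all, after at most $(nHB+1)(n+H)$ calls.

### D.2 Reduction to the Training Set

Use the seed to draw $n=\lceil8(d+5)/\epsilon\rceil$ training problems from $\rho$, counted with multiplicity. By the Chernoff bound, a fixed policy with error above $\epsilon$ has training error at most $\epsilon/2$ with probability at most $e^{-n\epsilon/8}$. The union bound over $\Pi$ is below $0.01$.

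Call a training problem *solved* once an accepted response to it is known. It suffices to solve all but $\epsilon n/2$ of them with probability at least $0.9$, and then fit the solved ones.

Trying all policies, or all responses, solves every training problem with $n\min\{2^d,B^H\}$ calls. For the remaining term of $\Phi$, set
$$
m=\Big\lfloor\frac M{\lceil H\log B\rceil}\Big\rfloor\ge\frac M{4H\log B},\qquad\mu=\Big\lceil\frac{40d\,\epsilon^{-1/k}}{km}\Big\rceil .
$$
Then $\min\{d,H\log B,\mu\}\le160\Phi+1$. So it remains to achieve cost $\mathrm{poly}\cdot2^\mu$ when $\mu\le d$.

### D.3 The Pipeline

Let $g=\lceil\log(400n^3HB)\rceil$. We use two routines.

- **Sweep.** For each unsolved training problem, try $g2^{\mu+1}$ independent uniform policies from $\mathcal V$. If one succeeds, the problem becomes solved.
- **Prune$(x,y)$.** Try $g$ independent uniform policies from $\mathcal V$ on $x$. If all succeed, stop. Otherwise refute one of them using $y$, and repeat.

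**Algorithm 2.** Stage $R_0$ runs Sweep. For $j=1,\dots,k$, as long as unsolved problems remain, do the following.

1. Stage $S_j$ uses fresh bits of the seed to draw $m$ unsolved problems, uniformly with replacement. It writes their annotations, which take at most $M$ bits.
2. Stage $R_j$ goes through these draws in order. A draw $x$ that is still unsolved is a *hit*. On a hit, the stage marks $x$ as solved, runs Prune$(x,\bar y(x))$, and then runs Sweep.

There are at most $n$ hits, so the cost is $\mathrm{poly}\cdot2^\mu$.

### D.4 Counting Hits

Call a run *good* if the following two conditions hold.

- After each Sweep, every unsolved problem is solved by less than a $2^{-\mu-1}$ fraction of $\mathcal V$.
- After each Prune$(x,y)$, at least half of $\mathcal V$ solves $x$.

Each test in either routine causes a violation with probability at most $2^{-g}$. There are at most $n(n+1)+n(HB+1)\le4n^2HB$ tests. So the run is good with probability at least $1-1/(100n)$.

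Consider a hit in a good run, and suppose Prune replaces $\mathcal V$ by $\mathcal V'$. The problem survived a Sweep with $\mathcal V$, so $|\mathcal V'|/2\le2^{-\mu-1}|\mathcal V|$. Each hit thus shrinks the set by a factor of at least $2^\mu$. Since $\pi^*$ always remains, a good run has at most $d/\mu$ hits. As $\mu\le d$,
$$
\mathbb E[\text{number of hits}]\le d/\mu+0.01\le2d/\mu .
$$

Reveal the draws one at a time, and let $\Gamma$ be the sum of their conditional probabilities of being a hit. Then $\mathbb E\,\Gamma\le2d/\mu$, so $\Gamma\le20d/\mu$ with probability at least $0.9$.

Let $U_j$ be the number of unsolved problems after $R_j$, and suppose $U_k>0$. The unsolved set only shrinks, so each draw in round $j$ has conditional hit probability at least $U_j/U_{j-1}$. By the inequality of arithmetic and geometric means,
$$
\Gamma\ge m\sum_{j=1}^k\frac{U_j}{U_{j-1}}\ge km\Big(\frac{U_k}n\Big)^{1/k}.
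$$
With probability at least $0.9$, therefore,
$$
\frac{U_k}n\le\Big(\frac{20d}{\mu km}\Big)^k\le\frac\epsilon2 .
$$
Together with Section D.2, this proves Theorem 4.2. ∎

## E Proof of Proposition 4.5

Use the training set of Section D.2. In each round, the supervised stage draws $m=\lceil(d+\ln(10k))(2/\epsilon)^{1/k}\rceil$ unsolved problems uniformly and writes their annotations. The reinforcement stage fits these problems and tries the resulting policy on every unsolved problem.

A fixed policy that fails on more than an $(\epsilon/2)^{1/k}$ fraction of the unsolved problems solves all $m$ draws with probability at most $e^{-d}/(10k)$. Take a union bound over policies and rounds. With probability at least $0.9$, every round leaves at most that fraction unsolved, so at most $\epsilon n/2$ problems remain. A final fit completes the proof as in Section D.2. ∎

**Examples of fittable families.** Section D.1 shows that $d$-bit families are fittable. For policy completeness, suppose $\Pi=\Pi_0\times\dots\times\Pi_{H-1}$. Suppose also that, for every $\pi\in\Pi$ and every $h$, some member of $\Pi_h$ is greedy for $Q^\pi$ at all states of height $h$.

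Proceed backward in $h$, as in Bagnell et al. (2003). Assume the current policy completes all $n$ hints of length $h+1$. Evaluate its $Q$-values at all hints of length $h$, using $nB$ calls. A member of $\Pi_h$ that is greedy at these states, followed by the current policy, completes all of them. After $H$ such steps the policy solves all $n$ problems.
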